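# Why Augment Aligned Data? Rate Exponents for Local Models under Distributional Symmetry Breaking

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant methods help on molecular benchmarks even though these datasets are almost canonicalized. Lawrence et al. (2025) reported this and suggested locality as the cause. We prove that locality is enough to produce the effect in nonparametric regression. The target is a sum of smooth functions of fixed subsets of the input vectors, called receptive fields, and the group is compact of dimension $k\ge1$. The symmetrized input distribution has a bounded density on a compact set of nondegenerate configurations, while the orientations are arbitrary. We determine the best minimax exponent attainable by any symmetry breaking, as the value of a linear program over orbit dimensions. For fields of equal size with fractional covering number $\tau^*>k$, the best canonicalization is fractal and removes exactly $k/\tau^*$ dimensions. A piecewise smooth one removes none, whereas invariance removes the full orbit dimension of a field. For Sobolev ridge regression with sufficiently many equal-sized fields of bounded overlap, we also construct a prior on invariant targets under which, with constant probability, augmentation polynomially beats optimally tuned unaugmented training. This holds for every orientation distribution fixed before the target is drawn.

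## 1 Introduction

Invariance to a continuous group improves learning rates by lowering the dimension of the input space (Tahmasebi & Jegelka, 2023). This explanation supposes that the data are spread along the orbits of the group. If every object appears in a single pose, those dimensions are already gone, and augmentation appears to have nothing left to offer.

Lawrence et al. (2025) measured such *distributional symmetry breaking* with a classifier test. On QM9, original molecules can be told from rotated ones with 98% accuracy. Nevertheless, equivariance and augmentation improve accuracy on the unrotated test set for several properties. The authors left this benefit unexplained, but observed that small fragments of the molecules are much less aligned than whole molecules. They proposed that models which act on fragments still have symmetry to exploit.

This raises a question about all possible datasets. Are the fragments poorly aligned because the alignment convention was poor, or *is there a limit to how much any convention can help a local model?*

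We show that there is a limit, and compute it. Choosing a pose supplies about $k\log(1/h)$ nats of information at resolution $h$, and all receptive fields must share them. Invariance uses the whole group separately in each field. The gap between the two is the gap between a min-max and a max-min. Under the assumptions of Section 2, we:

- Determine the best minimax exponent attainable by arbitrary symmetry breaking, and by smooth orientation rules. These are given by a linear program and its integer version (Theorem 1).
- Construct an optimal canonicalization, which does not depend on the sample size. For equal-sized fields with $\tau^*>k$, it beats every piecewise smooth one and still falls short of invariance (Corollary 1).
- Compare ridge regression with and without augmentation on the same invariant targets (Theorem 2). With enough equal-sized fields of bounded overlap, no convention fixed in advance closes the polynomial gap. A semialgebraic convention, such as principal-axis alignment, leaves both worst-case exponents unchanged.

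## 2 Setting and Proposed Dimensions

**Data.** An input $x=(x_v)_{v\in V}$ consists of $N\ge q$ vectors in $\mathbb R^q$, such as bond vectors. We call the indices $v$ *sites*, and write $x_U$ for the subtuple indexed by $U\subseteq V$. A closed group $G\le O(q)$ of dimension $k\ge1$, with Lie algebra $\mathfrak g$, acts on all sites at once. Let
$$\rho(U)=\max_x\ \operatorname{rank}\,(\mathfrak g\ni\xi\mapsto \xi x_U)$$
be the generic orbit dimension of $x_U$. Then $\rho(V)=k$, and $\rho(U)\ge1$ for $U\neq\emptyset$.

Call $x$ *regular* if it attains this maximum for every $U$. Almost every $x$ is regular. For $SO(3)$, regularity means that every two of the vectors are linearly independent. Evaluating ranks at a regular point shows that $\rho$ is submodular.

Fix an invariant distribution $\bar p$ with a **bounded density**, whose support $\Omega$ is a compact set of regular points with all $|x_v|<1$. Let $\mathcal P$ be the set of all distributions $p$ whose symmetrization is $\bar p$. These contain the same shapes, in arbitrary orientations.

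A *rule* is a Borel map $\gamma:(\mathbb R^q)^V\to G$. It induces the law $p\in\mathcal P$ of $\kappa(z)=\gamma(z)z$, where $z\sim\bar p$. It is a *canonicalization* if $\kappa$ is constant on each orbit in $\Omega$. Aligning principal axes, or aligning selected vectors by Gram–Schmidt, gives a semialgebraic rule.

**Local targets.** Fix a nonempty family $\mathcal H$ of nonempty subsets of $V$, the *fields*, and a smoothness $s>0$. Let $\mathcal F$ consist of the functions
$$f(x)=\sum_{S\in\mathcal H}\phi_S(x_S),$$
where each $\phi_S$ lies in the unit Hölder ball of order $s$ on $\mathbb R^{q|S|}$. For integer $s$, this means that derivatives of order $s-1$ are Lipschitz. The class $\mathcal F^G$ also requires each $\phi_S$ to be invariant.

We observe $n$ independent inputs $x^i\sim p$, with labels $y^i=f(x^i)+\mathcal N(0,\sigma^2)$ and $\sigma>0$. Write
$$R_n(p,\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2_{L^2(p)},\qquad \varepsilon_n(d)=n^{-2s/(2s+d)}.$$
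Positive constants $c,C$ may depend on the fixed setting, including $p$, but not on $n$, the target, or any resolution parameter. Bounds are for sufficiently large $n$.

**Three dimensions.** Write $a(U)=\sum_{v\in U}a_v$ and define the polymatroid
$$\mathcal A=\{a\in\mathbb R_{\ge0}^V:\ a(U)\le\rho(U)\text{ for all }U\subseteq V\}.$$
A point of $\mathcal A$ allocates the group's degrees of freedom among the sites. Set
$$\begin{aligned}
d_{\rm inv}&=\max_{S\in\mathcal H}\ \min_{a\in\mathcal A}\ \big(q|S|-a(S)\big),\\
d_{\rm can}&=\min_{a\in\mathcal A}\ \max_{S\in\mathcal H}\ \big(q|S|-a(S)\big),\\
d_{\rm sm}&=\min_{a\in\mathcal A\cap\mathbb Z^V}\ \max_{S\in\mathcal H}\ \big(q|S|-a(S)\big).
\end{aligned}$$
Clearly $d_{\rm inv}\le d_{\rm can}\le d_{\rm sm}$. Ordering the sites with $S$ first and taking successive increments of $\rho$ gives an integer $a\in\mathcal A$ with $a(S)=\rho(S)$. Hence $d_{\rm inv}=\max_S(q|S|-\rho(S))$.

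## 3 Related Work

**Gains from invariance.** Elesedy & Zaidi (2021), Mei et al. (2021), Bietti et al. (2021) and Tahmasebi & Jegelka (2023) quantify the benefit of invariance for invariant input distributions. Lawrence et al. (2025) allow a non-invariant Gaussian design. They show that augmentation helps under-parameterized least squares when the covariance has full rank, and can hurt over-parameterized regression. Our inputs may be singular, and we optimize over their orientations.

**Canonicalization.** Canonicalization makes any model invariant (Kaba et al., 2023), although often not continuously (Dym et al., 2024). Tahmasebi & Jegelka (2025) compare its generalization with that of group averaging. Closest to our work, Sverdlov et al. (2026) show that covering-number bounds for canonicalized models lie between those for invariant and unconstrained models. They note that these upper bounds may not be tight, and conjecture the same ordering for actual performance. For local models, we obtain matching exponents and a polynomial separation that holds for every canonicalization.

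**Locality.** The size of the fields governs rates for additive models (Stone, 1985) and convolutional kernels (Favero et al., 2021). Lippmann & Hamprecht (2026) explain that local frames provide local equivariance, while a global frame does not. Theorem 1 quantifies this distinction.

**Universal sets.** Alon et al. (2009) construct small subsets of finite groups containing a translate of every $N$-element set. They also note an analogue in $\mathbb R$ of Minkowski dimension $1-1/N$. This is the precedent for our optimal canonicalization. Lemma 4 extends the idea to compact group actions and all allocations in $\mathcal A$. Our lower bounds use a Shearer-type entropy argument, Frank's (1982) separation theorem, and the adaptive partitions of Birman & Solomyak (1967).

## 4 Theory: Local Regression under Data Asymmetry

### 4.1 The best possible symmetry breaking

We first compare the value of knowing the symmetry with the value of receiving well-aligned data.

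**Theorem 1.** *In the setting of Section 2, the following hold.*

*(i) For every $p\in\mathcal P$,*
$$c\,\varepsilon_n(d_{\rm inv})\le R_n(p,\mathcal F^G)\le C\varepsilon_n(d_{\rm inv})\log n.$$

*(ii) For every $p\in\mathcal P$, we have $R_n(p,\mathcal F)\ge c\,\varepsilon_n(d_{\rm can})$. There is a canonicalization, independent of $n$ and $s$, whose induced distribution satisfies*
$$R_n(p,\mathcal F)=\varepsilon_n(d_{\rm can})\,n^{o(1)}.$$

*(iii) If $p$ is induced by a rule that is $C^1$ near at least one point of $\Omega$, then $R_n(p,\mathcal F)\ge c\,\varepsilon_n(d_{\rm sm})$. A semialgebraic canonicalization attains this bound up to a factor $C\log n$.*

For fields of equal size, the answer has a closed form. The *fractional covering number* $\tau^*$ is the least total weight of a nonnegative weighting of the sites that gives each field weight at least one. It is at least the number of fields in any pairwise disjoint subfamily.

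**Corollary 1.** *Suppose all fields have size $b$, and let $D=qb$. If $\tau^*>k$, then for any field $S$,*
$$d_{\rm inv}=D-\rho(S)\quad<\quad d_{\rm can}=D-\frac{k}{\tau^*}\quad<\quad d_{\rm sm}=D.$$

### 4.2 Ridge regression with invariant targets

The class $\mathcal F$ contains non-invariant functions. One might therefore suspect that the gap disappears when a symmetry-agnostic algorithm is run on an invariant target. For ridge regression with enough fields, it does not.

Suppose all fields have size $b$, and put $D=qb$ and $d=d_{\rm inv}$. Suppose that each site lies in at most $\Delta$ fields, and that some $L$ fields are pairwise disjoint. Let $s>D/2$ be an integer. The estimator $\hat f_\lambda=\sum_S\phi_S$ minimizes
$$\frac1n\sum_{i=1}^n\Big(y^i-\sum_S\phi_S(x^i_S)\Big)^2+\lambda\sum_S\|\phi_S\|_{H^s}^2,\qquad \|\phi\|_{H^s}^2=\sum_{j=0}^s\binom sj\|\nabla^j\phi\|_{L^2(\mathbb R^D)}^2 .$$
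This is kernel ridge regression with a sum of Matérn kernels. The augmented estimator $\hat f^{\rm aug}_\lambda$ averages the $i$th squared error over $gx^i$, with $g$ Haar distributed. Let $\operatorname{Risk}$ denote the expected squared $L^2(p)$ error for a fixed target. Thus both estimators are tested on unaugmented data.

**Theorem 2.** *Under these assumptions and those of Section 2, let*
$$d_\sharp=\frac{D}{1+\Delta k/(Ld)}.$$

*(i) For every $p\in\mathcal P$ and $f\in\mathcal F^G$,*
$$\operatorname{Risk}(\hat f^{\rm aug}_{\varepsilon_n(d)})\le C\varepsilon_n(d),\qquad \operatorname{Risk}(\hat f_{\varepsilon_n(D)})\le C\varepsilon_n(D).$$

*(ii) There are priors $\pi_n$ on $\mathcal F^G$, not depending on $p$, such that for every $p\in\mathcal P$, with probability at least $c$ over $f\sim\pi_n$,*
$$\inf_{\lambda>0}\operatorname{Risk}(\hat f_\lambda)\ge c\,\varepsilon_n(d_\sharp)/\log n.$$

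*(iii) If $L>(b\Delta+1)k$ and we restrict to distributions induced by semialgebraic rules, then (ii) holds with $D$ in place of $d_\sharp$.*

Augmentation therefore gains a power of $n$ as soon as $L\rho(S)>\Delta k$, whatever the orientations. If $\Delta=1$ and $\rho(S)=k$, two fields suffice. As $L\to\infty$ with $b$ and $\Delta$ fixed, $d_\sharp\to D$, which is optimal by (i). We do not claim that $d_\sharp$ is optimal for fixed $L$. Part (iii) covers both fully symmetric data and principal-axis alignment, so augmentation improves the worst-case exponent equally in these two cases.

## 5 Examples

**Chain molecules.** Let $G=SO(3)$ act on $N$ bond vectors, and let the fields be all triples of consecutive bonds. Then $\tau^*=L=\lfloor N/3\rfloor$ and $\mathcal A=\{a\ge0:a_v\le2,\ a(V)\le3\}$. Each field has $D=9$ coordinates.

| $N$ | 3 | 6 | 9 | 12 | 30 |
|---|---|---|---|---|---|
| Invariance, $d_{\rm inv}$ | 6 | 6 | 6 | 6 | 6 |
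| Best canonicalization, $d_{\rm can}$ | 6 | 7.5 | 8 | 8.25 | 8.7 |
| Best piecewise smooth one, $d_{\rm sm}$ | 6 | 8 | 8 | 9 | 9 |

With one field, canonicalization replaces invariance completely. Theorem 2(ii) gives a polynomial gap from $N=12$, and Theorem 2(iii) applies from $N=93$.

**The classifier metric.** With an optimal classifier, the metric of Lawrence et al. is $m(p)=\frac12+\frac12\mathrm{TV}(p,\bar p)$. It equals $1$ for every canonicalization, since a Borel set meeting each orbit once is $\bar p$-null. Under the optimal canonicalization in Corollary 1, each field also lies in a Lebesgue-null set, so the *local* metric equals $1$ as well. Theorem 2(ii) still applies. Fragments therefore need not look isotropic for augmentation to help.

**Task-dependent orientations.** Theorem 2 fixes $p$ before drawing the target. For $SO(3)$, a rule that knows $f$ can make one coordinate of $x_1$ equal to a small constant times $f(x)$. The label is then linear in a single non-invariant feature, which augmentation discards. The dipole-aligned experiment of Lawrence et al. is of this kind, and our lower bounds do not cover it.

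## 6 Conclusion

A dataset has one orientation to choose per sample, while a local model sees many fields. Theorem 1 determines how much that choice can accomplish, and Theorem 2 shows that augmentation retains a polynomial advantage once there are enough fields of bounded overlap. These results concern exponents for additive models with scalar labels, with constants that depend on the system. The bounded-density assumption excludes exactly rigid structures, in which aligning one fragment aligns the others. Deep message-passing networks remain open.

## A Theory

The proofs are arranged as follows.

- A.1 collects notation and standard tools.
- A.2 bounds the information in an orientation, and turns such bounds into minimax lower bounds.
- A.3 constructs the optimal canonicalizations.
- A.4 proves Theorem 1 and Corollary 1.
- A.5 shows that coarse local coordinates cannot reveal all fine invariant coordinates.
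- A.6 proves Theorem 2.

### A.1 Notation and standard tools

Resolutions $h,r\le1$ are powers of two, and $[z]_h$ is the dyadic cube of side $h$ containing $z$. For a cube $Q$, let $3Q$ be its concentric triple. Let $\psi_Q$ be a rescaled copy of a fixed smooth bump, equal to $1$ on $Q$ and supported in the interior of $3Q$. The cubes of a given side in $\mathbb R^e$ split into $3^e$ *classes*, within each of which the triples are disjoint. We write $H$ for Shannon entropy.

**Separation** (Frank, 1982). If a supermodular set function $\delta$ and a submodular one $\rho$ vanish at $\emptyset$ and satisfy $\delta\le\rho$, then some $a\in\mathbb R^V$ satisfies $\delta(U)\le a(U)\le\rho(U)$ for all $U$. If both are integer valued, $a$ can be chosen integral.

**Janson's inequality** (Janson et al., 2000, Theorem 2.18). Select elements of a finite set independently, and let $X$ count the fully selected members of an indexed family of subsets. Then $\Pr(X=0)\le\exp(-(\mathbb EX)^2/\Theta)$. Here $\Theta$ sums the probability that both members are selected, over ordered intersecting pairs, including the diagonal.

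**Least squares** (Györfi et al., 2002, Theorem 11.3). For a uniformly bounded target and bounded noise variance, truncated least squares over a $J$-dimensional space has risk at most $CJ\log n/n$ plus eight times the squared $L^2(p)$ approximation error.

**Invariant coordinates.** By the principal orbit theorem, outside an invariant closed null set the quotient map of $\mathbb R^{q|S|}$ is a submersion onto a manifold of dimension $q|S|-\rho(S)$. Choose a point of $\Omega$ avoiding these null sets for all $S$. Charts and cutoffs on the quotients give smooth, compactly supported, invariant maps
$$u_S:\mathbb R^{q|S|}\to\mathbb R^{q|S|-\rho(S)},$$
and a bounded invariant open neighborhood $O$ of that point, such that each $x\mapsto u_S(x_S)$ is a submersion on $\overline O$. Invariant events have the same probability under all $p\in\mathcal P$. In particular, $p(O)=\bar p(O)>0$.

### A.2 The information in an orientation

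For a distribution $\mu$ on $\Omega$, define its entropy deficit at resolution $h$ by
$$\delta(U)=q|U|\log(2/h)-H_\mu([x_U]_h).$$
It is nonnegative and vanishes at $\emptyset$. It is supermodular, because entropy is submodular.

**Lemma 1.** *The orbit of any $z\in[-1,1]^{q|U|}$ is covered by $Ch^{-\rho(U)}$ balls of radius $h$. If $\mu\le Bp$ for some $p\in\mathcal P$, then $\delta(U)\le\rho(U)(\log(1/h)+C_B)$.*

*Proof.* Give the identity component $G^\circ$ a bi-invariant metric, and let $K\le G^\circ$ be the stabilizer of $z$. A shortest geodesic from the identity to a coset $gK$ meets it orthogonally. Hence $gz=\exp(\xi)z$ for some $\xi$ orthogonal to the Lie algebra of $K$, with $|\xi|\le\operatorname{diam}G^\circ$. So $G^\circ z$ is the image of a bounded ball of dimension at most $\rho(U)$ under a uniformly Lipschitz map. Since $G$ has finitely many components, the first claim follows.

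For a cube $Q$ of side $h$, we therefore have
$$\mu(x_U\in Q)\le B\,p(x_U\in GQ)=B\,\bar p(x_U\in GQ)\le CBh^{q|U|-\rho(U)}.$$
Entropy is at least minus the logarithm of the largest atom. The additive constant is absorbed using $\rho(U)\ge1$ for $U\ne\emptyset$. ∎

**Lemma 2.** *For $S\in\mathcal H$, let $w_S:\mathbb R^{q|S|}\to\mathbb R^{e_S}$ be smooth, with bounded derivatives of each positive order. Suppose that for some $c_0,e>0$ and all small $h$:*

$(*)$ *any event on which every $[w_S(x_S)]_h$ takes at most $c_0h^{-e}$ values has $p$-probability at most $1-c_0$.*

*Then $R_n(p,\mathcal F)\ge c\,\varepsilon_n(e)$. If the $w_S$ are invariant, the same holds for $\mathcal F^G$. Moreover, $(*)$ holds if some nonzero measure $\mu\le p$ and some $S$ satisfy $\mu(w_S\in Q)\le Ch^e$ for all $h$ and all cubes $Q$ of side $h$.*

*Proof.* Take $h\asymp n^{-1/(2s+e)}$. Call $Q$ heavy for $S$ if $p(w_S\in3Q)>3^{e_S}h^e/c_0$. Each field has at most $c_0h^{-e}$ heavy cubes. By $(*)$, with probability at least $c_0$ some $w_S$ lies in a cube that is not heavy. So for one field $S$ and one class, the non-heavy cubes of that class have total probability at least $c$.

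Summing over these cubes, define
$$f_\omega=c'h^s\sum_Q\omega_Q\,\psi_Q(w_S(x_S)),\qquad\omega_Q\in\{\pm1\}.$$
For small $c'$, these functions belong to the required class. Flipping one sign changes the law of the sample by Kullback–Leibler divergence at most $Cc'^2nh^{2s+e}\le1/2$. Assouad's argument, applied to the losses on the disjoint events $\{w_S\in Q\}$, gives average risk at least $ch^{2s}\sum_Qp(w_S\in Q)$, which is at least $c\,\varepsilon_n(e)$.

For the last claim, an event as in $(*)$ has $\mu$-measure at most $Cc_0$. For small $c_0$, its complement has $\mu$-measure, and hence $p$-measure, at least $c_0$. ∎

### A.3 Realizing every allocation

Give $\mathfrak g$ the Frobenius norm. We first solve a linearized problem at a single scale.

**Lemma 3.** *Let $a\in\mathcal A$. For each large integer $M$, there are $\mathbb Z^q$-periodic sets $B_v^M\subseteq\mathbb R^q$, made of at most $2NM^{q-a_v}\log^2M$ grid cubes of side $1/M$ per period, with the following property. For all $x\in\Omega$ and $z\in(\mathbb R^q)^V$, some $\xi\in\mathfrak g$ with $|\xi|\le1$ satisfies*
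$$\operatorname{dist}(z_v+\xi x_v,B_v^M)\le C/M\quad\text{for all }v.$$

*Proof.* For each site $v$, select each of the $M^q$ grid cubes of $\mathbb R^q/\mathbb Z^q$ with probability $\alpha_v=\min(1,M^{-a_v}\log^2M)$, all independently. By Markov's inequality, the size bounds hold simultaneously with probability at least $1/2$.

Fix $x$ and $z$. Let $\Xi$ be the grid of spacing $1/M$ in the unit ball of $\mathfrak g$, so $|\Xi|\asymp M^k$. Each $\xi\in\Xi$ specifies one cube per site, namely the one containing $z_v+\xi x_v$. Let $X$ count the $\xi$ whose cubes are all selected. Then $\mathbb EX=|\Xi|\prod_v\alpha_v$.

If $\xi$ and $\xi'$ specify the same cubes on $U$, then $(\xi-\xi')x_U$ is within $C/M$ of one of boundedly many integer vectors. By regularity and compactness, the $\rho(U)$ nonzero singular values of $\xi\mapsto\xi x_U$ are bounded below on $\Omega$. So there are at most $C|\Xi|^2M^{-\rho(U)}$ such pairs. Grouping pairs by their exact set of agreement gives
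$$\frac{\Theta}{(\mathbb EX)^2}\le C\sum_{U\neq\emptyset}\frac{M^{-\rho(U)}}{\prod_{v\in U}\alpha_v}\le\frac{C}{\log^2M}.$$
Indeed, a term with $a(U)=0$ is at most $1/M$. Otherwise, for large $M$, its denominator is at least $M^{-a(U)}\log^2M$, and $a(U)\le\rho(U)$.

Thus $\Pr(X=0)\le e^{-c\log^2M}$. Take a union bound over a $1/M$-net of $\Omega\times[0,1]^{qN}$, which has polynomial size. Periodicity and approximation by the net handle all remaining pairs $(x,z)$. ∎

**Lemma 4.** *For every $a\in\mathcal A$, there are compact sets $A_v\subset\mathbb R^q$ of upper box dimension at most $q-a_v$, and a canonicalization with $\kappa(\Omega)\subseteq\prod_vA_v$. If $a$ is integral, the rule can be semialgebraic, with each $A_v$ contained in finitely many affine subspaces of codimension $a_v$.*

*Proof.* It suffices to find sets whose product meets every orbit in $\Omega$. We then let $\kappa(x)$ be the lexicographically least point of $Gx\cap\prod_vA_v$, and $\gamma(x)$ the lexicographically least matrix in $G$ taking $x$ there. Where the intersection is empty, put $\gamma(x)=I$. These selections from compact sets are Borel. They are semialgebraic when the $A_v$ are, because compact linear groups are real algebraic.

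*General $a$.* Put $h_j=1/j!$ and fix a large $j_0$. Start from any $x^{(j_0)}\in\Omega$. Given $x^{(j)}$, apply Lemma 3 with $M=j+1$, $x=x^{(j)}$ and $z=x^{(j)}/h_j$. With the resulting $\xi$, set
$$x^{(j+1)}=\exp(h_j\xi)x^{(j)}=h_j(z+\xi x^{(j)})+O(h_j^2).$$
Since $h_j^2\le h_{j+1}$, site $v$ is now within $Ch_{j+1}$ of $h_jB_v^{j+1}$. All later steps together move it by at most $2h_{j+1}$. The sequence therefore converges, within its orbit, to a point of $\prod_vA_v$, where
$$A_v=\{z\in[-1,1]^q:\ \operatorname{dist}(z,h_jB_v^{j+1})\le(C+2)h_{j+1}\text{ for all }j\ge j_0\}.$$

Let $n_j$ be the number of grid cubes of side $h_j$ meeting $A_v$. Each such cube is near only boundedly many periods of $h_jB_v^{j+1}$, so
$$n_{j+1}\le C'n_j\,(j+1)^{q-a_v}\log^2(j+1).$$
Hence $\log n_j\le(q-a_v)\log j!+O(j\log\log j)$. As $\log h_{j+1}/\log h_j\to1$, this proves the dimension bound.

*Integral $a$.* Fix $x\in\Omega$. The functionals $\xi\mapsto(\xi x_v)_i$ with $v\in U$ and $i\le q$ have rank $\rho(U)\ge a(U)$. By Rado's (1942) theorem, these inequalities allow us to choose $a_v$ functionals at each site so that all the chosen ones are linearly independent. By the implicit function theorem, every point near $x$ can be moved by $G$ to agree with $x$ in the chosen coordinates. Finitely many such neighborhoods cover $\Omega$. Take $A_v$ to be the union of the corresponding affine subspaces, intersected with $[-1,1]^q$. ∎

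### A.4 Proof of Theorem 1 and Corollary 1

**Upper bounds.** For (ii) and (iii), apply Lemma 4 to an optimal real or integral allocation, and let $e=d_{\rm can}$ or $e=d_{\rm sm}$ respectively. Each $x_S$ then lies in at most $h^{-e-o(1)}$ cubes of side $h$, or $Ch^{-e}$ in the integral case. Sums of piecewise polynomials of degree less than $s$ on these cubes approximate $f$ within $Ch^s$. The least squares bound with $h\asymp n^{-1/(2s+e)}$ gives both claims.

For (i), choose for each field an integral allocation with $a(S)=\rho(S)$, and let $\kappa^S$ be its canonicalization. Invariance gives $\phi_S(x_S)=\phi_S(\kappa^S(x)_S)$. Apply the same argument to piecewise polynomials in $\kappa^S(x)_S$.

**Lower bound in (i).** Since $u_S$ is invariant and a submersion on $\overline O$,
$$p(O\cap\{u_S\in Q\})=\bar p(O\cap\{u_S\in Q\})\le Ch^{q|S|-\rho(S)}$$
for every cube of side $h$. Apply Lemma 2.

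**Lower bound in (ii).** Condition $p$ on any event of probability at least $1/2$, and let $\delta$ be the resulting deficit. By Lemma 1, $\delta/(\log(1/h)+C)\le\rho$. Separation gives a vector $a$ between these two set functions. Since $\delta\ge0$, it lies in $\mathcal A$. Some field has $q|S|-a(S)\ge d_{\rm can}$, and for that field
$$H([x_S]_h)\ge d_{\rm can}\log(1/h)-C.$$
So $[x_S]_h$ takes at least $ch^{-d_{\rm can}}$ values on the event. This proves $(*)$ for $w_S(x_S)=x_S$.

**Lower bound in (iii).** Let $\gamma$ be $C^1$ near $z\in\Omega$, and write $\kappa_U(z)=\kappa(z)_U$. By the product rule,
$$\mathrm D\kappa(z)\dot z\in\gamma(z)\dot z+\mathfrak g\,\kappa(z).$$
Hence the image of $\mathrm D\kappa_U(z)$ and the space $\mathfrak g\,\kappa_U(z)$ together span $\mathbb R^{q|U|}$. The function $U\mapsto q|U|-\operatorname{rank}\mathrm D\kappa_U(z)$ is therefore at most $\rho$. It is also nonnegative, integral and supermodular. Separation gives $a\in\mathcal A\cap\mathbb Z^V$ with
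$$\operatorname{rank}\mathrm D\kappa_U(z)\ge q|U|-a(U)\quad\text{for all }U.\tag{1}$$
Thus some $d_{\rm sm}$ coordinates of some $\kappa_S$ form a submersion near $z$. Restrict $\bar p$ to a small ball around $z$ and push it forward by $\kappa$. This gives a nonzero $\mu\le p$ with $\mu(x_S\in Q)\le Ch^{d_{\rm sm}}$. Apply Lemma 2. ∎

**Proof of Corollary 1.** If $a\in\mathcal A$ has $\min_Sa(S)=t>0$, then $a/t$ is a fractional cover, so $t\le k/\tau^*$. Conversely, an optimal fractional cover has entries at most one. Multiplying it by $k/\tau^*<1$ gives $a$ with $\min_Sa(S)\ge k/\tau^*$ and $a(U)\le\min(|U|,k)$.

Now $\rho(U)$ depends only on $|U|$, and its increments are nonincreasing integers. They are thus at least one until $\rho$ reaches $k$. So $\rho(U)\ge\min(|U|,k)$ and $a\in\mathcal A$. Finally, an integral allocation is supported on at most $k<\tau^*$ sites, so it misses some field. The strict inequalities follow from $0<k/\tau^*<1\le\rho(S)$. ∎

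### A.5 Orientations cannot reveal all the invariants

We now work in the setting of Theorem 2. A convention could help ridge regression by encoding fine details of a shape in its coarse orientation. The next lemma limits this effect.

Let $S_1,\dots,S_L$ be disjoint fields, and put $u_i=u_{S_i}(x_{S_i})\in\mathbb R^d$ and $u=(u_1,\dots,u_L)$. For each field, take any partition of $[-1,1)^D$ into at most $2^{D+1}r^{-D}$ dyadic cubes of side at most $r$. Let $Z_S$ be the cube containing $x_S$, and $Z=(Z_S)_{S\in\mathcal H}$. Call $x$ *exposed* if, for every $i$, its value of $[u_i]_h$ has conditional $p$-probability greater than $\theta$ given its value of $Z$. On exposed points, each $[u_i]_h$ takes at most $1/\theta$ values for each value of $Z$.

**Lemma 5.** *Let $\beta=\Delta k/(Ld)$, or let $\beta=0$ under the hypotheses of Theorem 2(iii). There is $c_1>0$ with the following property. For every $\theta\in(0,1)$, there is $\eta\in(0,1)$ such that, for all $r$, all such partitions and all $h\le\eta r^{1+\beta}$, the unexposed points have probability at least $c_1$.*

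*Proof for general $p$.* Take $c_1=p(O)/2$. If the claim fails, the exposed points of $O$ have probability at least $c_1$. Let $\mu$ be $p$ conditioned on them. All entropies below refer to $\mu$, and $\delta$ is the deficit at resolution $r$.

Because the fields are disjoint, $u$ is a submersion on $\overline O$. Within any ball of radius $Cr$, the points of $O$ with a given value of $[u]_h$ therefore have volume at most $Cr^{qN}(h/r)^{Ld}$. For a cube $Q$ of side $r$, Lemma 1 covers $GQ$ by $Cr^{-k}$ such balls. Enlarging the event $\{x\in Q\}$ to the invariant event $\{x\in GQ\}$ shows that every atom of $([x]_r,[u]_h)$ has mass at most $Cr^{qN-k}(h/r)^{Ld}$. Hence
$$H([x]_r,[u]_h)\ge(qN-k)\log(1/r)+Ld\log(r/h)-C.\tag{2}$$

Since $Z_S$ determines $[x_S]_r$ and has at most $Cr^{-D}$ values,
$$H(Z_S\mid[x]_r)\le H(Z_S)-H([x_S]_r)\le\delta(S)+C.$$
We also have Shearer's inequality $\sum_S\delta(S)\le\Delta\,\delta(V)$. To see it, order the sites and take the successive increments of $\delta$. They are nonnegative and sum to $\delta(V)$, and by supermodularity their sum over $S$ is at least $\delta(S)$. Using Lemma 1,
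$$\begin{aligned}H([x]_r,Z)&\le qN\log(1/r)+(\Delta-1)\delta(V)+C\\&\le\big(qN+(\Delta-1)k\big)\log(1/r)+C.\end{aligned}\tag{3}$$
Subtracting (3) from (2) gives
$$H([u]_h\mid Z,[x]_r)\ge Ld\log(r/h)-\Delta k\log(1/r)-C\ge Ld\log(1/\eta)-C.$$
Exposure bounds the left side by $L\log(1/\theta)$. This is a contradiction for small $\eta$.

*Proof for semialgebraic rules.* Outside a closed null set, $\gamma$ is smooth and each map $z\mapsto(z_W,\gamma(z))$, for $W\subseteq V$, has locally constant rank. Fix a point $z^\circ\in\Omega\cap O$ outside this set. Let $W_0$ be the support of the allocation given by (1) at $z^\circ$. Then $|W_0|\le k$, and $\kappa_S$ is a submersion at $z^\circ$ for every field avoiding $W_0$.

Let $W$ be the union of the fields meeting $W_0$, and put $\chi(z)=(z_W,\gamma(z))$. Since $|W|\le b\Delta k$, more than $k$ of the $S_i$ avoid $W$. For each of them, choose a tangent vector supported on $S_i$ that $\mathrm Du_i$ does not annihilate. As $\mathrm D\gamma$ has rank at most $k$, it annihilates a nontrivial combination of these vectors. That combination lies in $\ker\mathrm D\chi$, but not in $\ker\mathrm Dw$ for some coordinate $w$ of some $u_i$. By the constant rank theorem, there is a chart $(\chi',w,\dots)$ near $z^\circ$ in which $\chi'$ determines $\chi$. By invariance, $w(\kappa(z))=w(z)$.

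Take a ball $B$ around $z^\circ$ so small that the chart is bi-Lipschitz, $\kappa$ is Lipschitz, and $\kappa_S$ maps $\bar p|_B$ to a bounded density whenever $S$ avoids $W_0$. Discard those $z\in B$ for which one of these $\kappa_S(z)$ lies in a partition cube of side less than $\epsilon r$. The discarded mass is at most $Cr^{-D}(\epsilon r)^D$. Fix $\epsilon$ so that this is at most $\bar p(B)/4$.

Now fix $\chi'$, which fixes $Z_S(\kappa(z))$ for all fields meeting $W_0$. Divide this fiber of the chart into cubes of side $r$. On the retained part of one such cube, $Z(\kappa(z))$ takes at most $C_\epsilon$ values, because $\kappa$ is Lipschitz. If $\kappa(z)$ is also exposed, then $w(z)$ lies in one of $C_\epsilon/\theta$ intervals of length $h$. These occupy a fraction at most $C_\epsilon\eta/\theta$ of the cube. Summing over cubes and integrating over $\chi'$, the retained points with exposed image have mass at most $CC_\epsilon\eta/\theta$. For small $\eta$ this is at most $\bar p(B)/4$. Take $c_1=\bar p(B)/2$. ∎

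### A.6 Proof of Theorem 2

**Setup.** Let $\mathbb H=\bigoplus_SH^s(\mathbb R^D)$. For $\phi\in\mathbb H$, write $f_\phi=\sum_S\phi_S(x_S)$. Define $\Sigma$ by $\langle\phi,\Sigma\phi\rangle=\|f_\phi\|^2_{L^2(p)}$, and let $\hat\Sigma$ be its empirical version. After a radial cutoff, each target in $\mathcal F^G$ agrees on $\Omega$ with $f_{\phi^*}$ for an invariant $\phi^*$ with $\|\phi^*\|\le C$. Given the inputs, the risk of ridge regression is the sum of its squared bias and its variance:
$$\lambda^2\|\Sigma^{1/2}(\hat\Sigma+\lambda)^{-1}\phi^*\|^2+\frac{\sigma^2}{n}\operatorname{Tr}\big(\Sigma\hat\Sigma(\hat\Sigma+\lambda)^{-2}\big).\tag{4}$$
The features are bounded, since $s>D/2$. The operator Bernstein inequality (Minsker, 2017), applied after conjugation by $(\Sigma+\zeta)^{-1/2}$, shows that for $0<\zeta\le1$,
$$\tfrac12(\Sigma+\zeta)\preceq\hat\Sigma+\zeta\preceq2(\Sigma+\zeta)\tag{5}$$
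with probability at least $1-C\zeta^{-1}e^{-cn\zeta}$.

The augmented objective is strictly convex and invariant, so its minimizer is invariant. Thus augmentation is ridge regression on the invariant subspace $\mathbb H^G$, as in Lawrence et al. (2025), and (4) and (5) also hold on that subspace.

**Adaptive partitions.** For a dyadic cube $Q\subset[-1,1)^D$ of side $\ell\le1$, call $(S,Q)$ *$t$-active* if
$$p(x_S\in Q)\,\ell^{2s-D}>t.$$
Let $\Lambda(t)$ count the active pairs. It is nonincreasing and right-continuous, and tends to infinity as $t\to0$. Summing over side lengths gives
$$\Lambda(t)\le C\sum_\ell\min(\ell^{-D},\ell^{2s-D}/t)\le Ct^{-D/2s}.$$

For each field, start from the grid of side $r$ and subdivide active cubes until none remain. The resulting partition has at most $2^D(r^{-D}+\Lambda(t))$ cubes. Let $\mathcal V$ be the space of sums of piecewise polynomials of degree less than $s$ on these partitions.

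Let $\Pi_Q$ be the $L^2(Q)$ projection onto polynomials of degree less than $s$. The Sobolev–Poincaré inequality states that
$$\sup_Q|\phi_S-\Pi_Q\phi_S|^2\le C\ell^{2s-D}\int_Q|\nabla^s\phi_S|^2.$$
Multiplying by $p(x_S\in Q)$ and summing gives a linear map $\Pi:\mathbb H\to\mathcal V$ with
$$\|f_\phi-\Pi\phi\|_{L^2(p)}^2\le Ct\|\phi\|^2.\tag{6}$$

**Proof of (i).** Fix $e\le D$. Suppose that for each $h$ there is a subspace of codimension at most $Ch^{-e}$ on which $\langle\phi,\Sigma\phi\rangle\le Ch^{2s}\|\phi\|^2$. Then the $j$th eigenvalue of $\Sigma$ is at most $Cj^{-2s/e}$. On the event (5) with $\zeta=\lambda$, expression (4) is at most
$$2\lambda\|\phi^*\|^2+\frac{2\sigma^2}{n}\operatorname{Tr}\Sigma(\Sigma+\lambda)^{-1}\le C\Big(\lambda+\frac{\lambda^{-e/2s}}n\Big).$$
Off that event, it is at most $C(1+1/(n\lambda))$. Taking $\lambda=\varepsilon_n(e)$ gives risk at most $C\varepsilon_n(e)$.

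Without augmentation, take $\ker\Pi$ with $r=1$ and $t=h^{2s}$. By (6), this gives $e=D$.

With augmentation, apply Lemma 4 to an integral allocation with $a(S)=\rho(S)$. It yields at most $Ch^{-d}$ points $z_j$ whose orbits come within distance $h$ of every $x_S$, $x\in\Omega$. Require $\phi_S$ to be orthogonal to polynomials of degree less than $s$ on each ball $B(z_j,2h)$. These are at most $Ch^{-d}$ linear conditions. Poincaré's inequality gives $\int\phi_S^2\le Ch^{2s}\int|\nabla^s\phi_S|^2$ on these balls, and invariance gives the same on every $B(gz_j,2h)$.

Choose centers forming a maximal $h$-separated subset of $\bigcup_jGz_j$. The corresponding balls cover all values of $x_S$, with bounded overlap. Since $f_\phi$ is invariant and $\bar p$ has a bounded density,
$$\|f_\phi\|^2_{L^2(p)}=\|f_\phi\|^2_{L^2(\bar p)}\le Ch^{2s}\|\phi\|^2.$$
This gives $e=d$.

**Proof of (ii) and (iii).** Take $\beta$ and $c_1$ from Lemma 5, and put $e=D/(1+\beta)$. Choose $h\asymp n^{-1/(2s+e)}$. Let $\pi_n$ be the law of
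$$f=c'h^s\sum_{i=1}^L\sum_Q\omega_{i,Q}\,\psi_Q(u_i),$$
where $Q$ runs over the cubes of side $h$ in $\mathbb R^d$ and the signs $\omega_{i,Q}$ are independent and uniform. The bumps have bounded overlap, so $f\in\mathcal F^G$ for small $c'$, and $\|f\|_\infty\le Ch^s$. This prior does not depend on $p$.

Let $J$ be the dimension of the polynomials of degree less than $s$ on $\mathbb R^{qN}$. Put $c_2=c_1/(3^dL)$ and $\theta=c_2/(2J)$, and take $\eta$ from Lemma 5. Choose $r\asymp h^{1/(1+\beta)}$ with $h\le\eta r^{1+\beta}$. Then
$$h^{2s}\asymp r^{-D}/n\asymp\varepsilon_n(e).$$
Let $t>0$ be the least number with $\Lambda(t)\le r^{-D}$. Form the partitions and the space $\mathcal V$ from this $r$ and $t$. Lemma 5 applies to these partitions. Distances below are in $L^2(p)$.

*Step 1: the target is far from $\mathcal V$.* By Lemma 5 and the pigeonhole principle, there are an index $i$ and a class of cubes such that the following event $E$ has probability at least $c_2$: the cube $[u_i]_h$ belongs to the class, and has conditional probability at most $\theta$ given $Z$.

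Fix a value $z$ of $Z$ and restrict all functions to $E\cap\{Z=z\}$. There, $\mathcal V$ has dimension at most $J$. The functions $\psi_Q(u_i)$, for $Q$ in the class, become indicators of sets that partition this event. Each has squared norm at most $\theta\,p(Z=z)$. By Bessel's inequality, their projections onto $\mathcal V$ have total squared norm at most $J\theta\,p(Z=z)$.

Restricting to $E$ and fitting each value of $Z$ separately can only decrease distances. Summing over $z$ and using independence of the signs, we get
$$\mathbb E_{\pi_n}\operatorname{dist}(f,\mathcal V)^2\ge c'^2h^{2s}\sum_Q\operatorname{dist}(\psi_Q(u_i),\mathcal V)^2\ge c'^2h^{2s}(c_2-J\theta).$$
Since also $\operatorname{dist}(f,\mathcal V)\le Ch^s$, with $\pi_n$-probability at least $c$ we have
$$\operatorname{dist}(f,\mathcal V)\ge c_3h^s.$$
Fix such a target. Applying (6) to $\phi^*$ shows that $t\ge ch^{2s}$.

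*Step 2: large $\lambda$ has large bias.* Given the inputs, the mean of the estimator is the ridge fit $f_{\phi^0}$ to noiseless labels. Comparing its objective value with that of zero gives $\lambda\|\phi^0\|^2\le Ch^{2s}$. By (6),
$$\|f_{\phi^0}-f\|_{L^2(p)}\ge\big(c_3-C\sqrt{t/\lambda}\big)h^s.$$
So the risk is at least $c\,\varepsilon_n(e)$ for all $\lambda\ge C_1t$, where $C_1$ is a large constant.

*Step 3: small $\lambda$ has large variance.* By minimality of $t$, more than $r^{-D}$ pairs are $(t/2)$-active. Their sides satisfy $\ell^{2s-D}>t/2\ge ch^{2s}$, so only $O(\log n)$ side lengths occur. Hence at least $J'=cr^{-D}/\log n$ of these pairs share a field, a side $\ell$ and a class.

Their bumps $\psi_Q(x_S)$ have disjoint supports, so they are orthogonal in both $\mathbb H$ and $L^2(p)$. Each has squared norm at most $C\ell^{D-2s}$ in $\mathbb H$, and at least $p(x_S\in Q)$ in $L^2(p)$. Thus $\Sigma$ has at least $J'$ eigenvalues of size at least $5\zeta$, where $\zeta=ct$.

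Since $n\zeta$ is at least a positive power of $n$, event (5) has probability at least $1/2$. On it, $\hat\Sigma$ has at least $J'$ eigenvalues $\nu\ge2\zeta$. Also $\Sigma\succeq(\hat\Sigma-\zeta)/2$, so each corresponding unit eigenvector $\phi$ has $\langle\phi,\Sigma\phi\rangle\ge\nu/4$. For every $\lambda<C_1t$, the variance in (4) is then at least
$$\frac{\sigma^2J'}{4n}\Big(\frac{2\zeta}{2\zeta+C_1t}\Big)^2\ge\frac{c\,r^{-D}}{n\log n}\ge\frac{c\,\varepsilon_n(e)}{\log n}.$$

Steps 2 and 3 cover every $\lambda>0$. Finally, $e=d_\sharp$ in case (ii) and $e=D$ in case (iii). ∎
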